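\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Maximal Polarization Patterns and Transient Times\\
in the Affine Boomerang Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine boomerang model of opinion dynamics is known to polarize on networks
made of two antagonistic factions. We classify its convergence behavior on every
connected signed network with at least three agents and a negative edge, for all
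initial opinions outside an explicit set of boundary states. Almost surely, the
factions that tend to the two extreme opinions form a maximal partial
two-coloring of the factions. They converge exponentially fast, and every other
agent fluctuates forever. Every maximal coloring occurs with positive probability
from an open set of initial opinions. We also study the polarization time on a
fixed two-faction network with a common self-weight $a\to1$. Its worst-case
expectation, ignoring a null set of initial opinions, is either exponential or at
most polynomial in $1/(1-a)$, and an explicit linear-algebraic test decides which.
\end{abstract}

\section{Introduction}

Models of opinion dynamics over signed graphs ask how friendship and antagonism
shape the opinions that a group ends up holding. The answer is usually phrased in
terms of \emph{structural balance}~\cite{CH}, the existence of two camps with
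friendly ties inside each camp and hostile ties across. In the linear model of
Altafini~\cite{A}, a connected balanced network reaches bipartite consensus, and
on an unbalanced one all opinions tend to zero. The survey~\cite{SAB} covers this
rule and the linear repelling rule.

A second family of models confines opinions to an interval. Shi et
al.~\cite{SPJBJ} analyzed a random repelling rule truncated at the boundary. For
sufficiently strong repulsion, they proved clustering at the boundary under
balance assumptions, and oscillation when the positive edges form a connected
graph. Cisneros-Velarde, Chan and Bullo~\cite{CCB} introduced the \emph{affine
boomerang model}, in which two friends who meet average their opinions and two
enemies move toward opposite extremes. A \emph{faction} is a connected component
of the positive edges. Their main theorem~\cite[Theorem~3.1]{CCB} assumes that no
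faction contains a negative edge, and gives consensus for one faction and
polarization for two. For three or more pairwise hostile factions, they prove a
fluctuation result provided that two factions start exactly at the extremes.
Generic initial opinions and perturbed networks are examined there by simulation,
and the transient time is left as an open problem. We know of no later work that
settles these questions.

In this paper, we remove the assumptions on the number of factions and on the
placement of the negative edges. Theorem~\ref{th:main} covers every connected
network with at least three agents and a negative edge, all self-weights in
$(0,1)$, and all initial opinions except those in which a negative edge is frozen
at the upper extreme. It shows that the possible outcomes are exactly the maximal
ways of assigning factions to the two extremes without putting two enemies
together. Two consequences follow. The behavior simulated in~\cite{CCB} for three
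hostile factions holds almost surely. Moreover, the two-faction hypothesis
of~\cite{CCB} is necessary for almost sure convergence from all these initial
opinions; structural balance alone is not enough.

Our second contribution concerns the transient on a fixed two-faction network
whose agents share a self-weight $a$ close to one. Theorem~\ref{th:time} gives a
necessary and sufficient condition for the worst-case expected polarization time,
up to a null set of initial opinions, to be exponential in $1/(1-a)$. The
balanced network simulated in~\cite{CCB} satisfies this condition.

Finally, we compare our arguments with earlier ones. The idea of steering the
opinions into a separated state by a finite sequence of edges comes
from~\cite{CCB,SPJBJ}. With two factions such a state is absorbing. With more
factions it need not be, since a third faction may overtake one that is close to
an extreme. We show that late overtaking is exponentially unlikely, whatever the
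rest of the network does, and we construct maximal patterns one faction at a
time. The polarized factions then act on their enemies much like the stubborn
agents of Acemoglu et al.~\cite{ACFO}, although here the dynamics chooses them.
For the transient we use standard drift arguments, as in~\cite{H}.

\section{The model}

Throughout, $G=(\{1,\dots,n\},\mcE_+\cup\mcE_-)$ is a connected undirected signed
graph with $n\ge3$, positive edges $\mcE_+$ and negative edges
$\mcE_-\neq\emptyset$. (Without negative edges the model reaches
consensus~\cite{CCB}.) We rescale the opinion interval to $[0,1]$. For a set $S$
of agents we write $\max_S x=\max_{i\in S}x_i$, and likewise for minima.

\begin{definition}[Factions]
A \emph{faction} is a connected component of $(\{1,\dots,n\},\mcE_+)$. It is
\emph{frustrated} if it contains both ends of a negative edge, and
\emph{coherent} otherwise. The \emph{enemies} of a coherent faction $F$ are the
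agents joined to $F$ by a negative edge. They form a nonempty set $\partial F$.
\end{definition}

The \emph{$k$-sign arrangement property} of~\cite{CCB} says that there are $k$
factions, all coherent.

\begin{definition}[Patterns]
A \emph{pattern} is a pair $(L,U)$ of disjoint, possibly empty, unions of
factions such that neither $L$ nor $U$ contains both ends of a negative edge.
Patterns are ordered by inclusion in both components.
\end{definition}

A pattern is thus a proper partial two-coloring of the factions. It is
\emph{maximal} if and only if every coherent faction outside $L\cup U$ has an
enemy in $L$ and an enemy in $U$. The graph is structurally balanced if and only
if some pattern covers all agents.

\begin{definition}[Affine boomerang model~\cite{CCB}]
At each time $t\ge0$, independently of the past, one edge is selected, the edge
$\{i,j\}$ having probability $p_{ij}>0$. Its end $i$ updates by
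\begin{equation}\label{eq:model}
x_i(t+1)=a_{ij}x_i(t)+(1-a_{ij})\cdot
\begin{cases}
x_j(t), & \{i,j\}\in\mcE_+,\\
0, & \{i,j\}\in\mcE_-\text{ and }x_i(t)<x_j(t),\\
1, & \{i,j\}\in\mcE_-\text{ and }x_i(t)\ge x_j(t).
\end{cases}
\end{equation}
The end $j$ updates simultaneously by the same rule, and all other opinions are
unchanged. The self-weights $a_{ij}$ lie in $(0,1)$.
\end{definition}

In~\cite{CCB} one has $a_{ij}=a_i$; we use the extra freedom in the proof of
Theorem~\ref{th:time}. We fix $\beta\in(0,1/2]$ such that all self-weights lie in
$[\beta,1-\beta]$, and put $p_{\min}=\min p_{ij}$.

\begin{definition}[Admissible opinions]
A vector $x\in[0,1]^n$ is \emph{admissible} if every negative edge has an end
whose faction contains an opinion below $1$.
\end{definition}

\begin{remark}
All of $[0,1)^n$ is admissible. The restriction is forced by the rule for ties
in~\eqref{eq:model}: if it fails for some edge, both ends of that edge stay at
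$1$ forever. Under the $2$-sign arrangement property it excludes only the
all-ones vector, which must also be excluded from~\cite[Theorem~3.1(ii)]{CCB}.
\end{remark}

A coherent faction $F$ is \emph{low} at $x$ if $\max_Fx<\min_{\partial F}x$, and
\emph{high} if $\min_Fx>\max_{\partial F}x$. No faction is both, and two factions
joined by a negative edge cannot both be low or both be high. Hence the union of
the low factions and the union of the high factions form a pattern, which we
denote by $\Pi(x)$.

\section{Model analysis}

\subsection{Theoretical results}

\begin{theorem}[Polarization and fluctuations for arbitrary signs]\label{th:main}
Let $G$ be connected, with $n\ge3$ and $\mcE_-\ne\emptyset$. There are constants
$C,c,\delta>0$, depending only on $G$, the self-weights and the selection
probabilities, such that the following hold for every admissible $x(0)$.
\begin{enumerate}[label=(\roman*)]
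\item Selection: there are a random maximal pattern $(L,U)$ and a random time $T$
such that $\Pi(x(t))=(L,U)$ for all $t\ge T$, and $\prob[T>t]\le Ce^{-ct}$.
\item Polarization: almost surely, $x_i(t)\to0$ for $i\in L$ and $x_i(t)\to1$ for
$i\in U$. Moreover,
\[
\E\Big[\sum_{i\in L}x_i(t)+\sum_{i\in U}\big(1-x_i(t)\big)\Big]\le Ce^{-ct}.
\]
\item Fluctuations: almost surely, every $v\notin L\cup U$ satisfies
$\limsup_t x_v(t)-\liminf_t x_v(t)\ge\delta$. If the faction of $v$ is coherent,
then $\liminf_t x_v(t)=0$ and $\limsup_t x_v(t)=1$.
\end{enumerate}
Conversely:
\begin{enumerate}[label=(\roman*),start=4]
\item For every maximal pattern and every $\epsilon>0$, there is a nonempty open
subset of $(0,1)^n$ from which that pattern is selected with probability at least
$1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{word} is a finite sequence of edges, selected in order. For an integer
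$r\ge0$, call a coherent faction $F$ \emph{$r$-low} if
\[
\max\nolimits_Fx<\beta^r\min\nolimits_{\partial F}x,
\]
and \emph{$r$-high} if the same holds with $1-x$ in place of $x$. The $r$-low and
$r$-high factions form a pattern $\Pi_r(x)\subseteq\Pi_0(x)=\Pi(x)$. Put
$\kappa=\beta^{n^3}$ and $\rho=1-\beta\kappa$. We use five elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item For every agent $v$, $x_v(t+1)\ge\beta x_v(t)$ and
$1-x_v(t+1)\ge\beta(1-x_v(t))$. In particular, admissibility is preserved.
\item Selecting a negative edge with $x_i<x_j$ multiplies $x_i$ and $1-x_j$ by at
most $1-\beta$. Afterwards $x_j-x_i\ge\beta$, so $x_j\ge\beta$ and
$x_i\le1-\beta$.
\item A \emph{sweep} of a faction $F$ is a fixed list of its positive edges,
repeated $n$ times. It acts on the opinions in $F$ by a row-stochastic matrix
whose entries are all at least $\kappa$. Indeed, there are at most $n^3$ factors,
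each with positive diagonal and with nonzero entries at least $\beta$, and every
positive path in $F$ is a subsequence of the sweep.
\item A \emph{push} of a coherent faction $F$ along a negative edge $\{i,j\}$,
$i\in F$, is that edge followed by a sweep of $F$. If $x_i<x_j$ at its start,
then by (F2) and (F3) it multiplies $\max_Fx$ by at most $\rho$ and decreases no
opinion outside $F$. If $x_i>x_j$, the same holds for $1-x$.
\item If $F$ is low, the next step cannot increase $\max_Fx$. So, by (F1), an
$r$-low faction with $r\ge1$ is $(r-1)$-low after any step. The corresponding
statements hold for high factions.
\end{enumerate}

The first of two lemmas is deterministic, and is proved in the appendix.

\begin{lemma}[Finite-time locking]\label{lem:lock}
For each $r\ge0$ there is $N$, depending only on $n$, $\beta$ and $r$, such that
from every admissible vector some word of length at most $N$ leads to a vector
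$x$ with $\Pi_r(x)$ maximal.
\end{lemma}

If no faction is coherent, the only pattern is empty and (i), (ii) and (iv) are
trivial. Otherwise, let $w$ be a concatenation of all pushes, one for each
coherent faction and each negative edge incident to it, and let $\ell$ be its
length. Cut time into consecutive blocks of $\ell$ steps, and call a block
\emph{good} if its edges spell $w$. Blocks are good independently, with a
probability $q\in(0,1)$.

\begin{lemma}[Late overtaking is unlikely]\label{lem:persist}
There are $C_1,c_1>0$, independent of $x(0)$, with the following property. If a
coherent faction $F$ is low at $x(0)$ and $\zeta$ is the first time at which it
is not low, then $\prob[\zeta=t]\le C_1e^{-c_1t}$ for every integer $t\ge1$. The
same holds for high factions.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
Let $m=\lfloor t/\ell\rfloor$. Among the first $m$ blocks, let $S$ be the number
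of good ones and $R$ the number that follow the last good one, with $R=m$ if
$S=0$. Put $x_*=\min_{\partial F}x(0)\in(0,1]$.

On the event $\zeta=t$, the faction $F$ is low at times $0,\dots,t-1$. Hence
$\max_Fx(t)\le\rho^Sx_*$ by (F4) and (F5). During a good block, every enemy of
$F$ meets a member of $F$ and leaves with an opinion of at least $\beta$. Fewer
than $(R+2)\ell$ steps separate $t$ from the start of the last good block, or
from time $0$ if $S=0$. So (F1) gives
$\min_{\partial F}x(t)\ge\beta^{(R+2)\ell}x_*$. As $F$ is not low at time $t$, we
get $\rho^S\ge\beta^{(R+2)\ell}$. That is, $R+2\ge\theta S$, where
$\theta=\log\rho/(\ell\log\beta)>0$. By Hoeffding's inequality,
\[
\prob[\zeta=t]\le\prob[S\le qm/2]+\prob[R\ge\theta qm/2-2]
\le e^{-q^2m/2}+(1-q)^{\theta qm/2-2}.
\]
For a high faction, apply the same argument to $1-x$.
\end{proof}

We now prove (i). Fix $r$ such that $nC_1\sum_{t>r}e^{-c_1t}\le1/2$, and take $N$
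from Lemma~\ref{lem:lock}. Define stopping times by $\tau_0=0$ and
\[
\alpha_m=\inf\{t\ge\tau_m:\Pi_r(x(t))\text{ is maximal}\},\qquad
\tau_{m+1}=\inf\{t>\alpha_m:\Pi(x(t))\ne\Pi(x(\alpha_m))\}.
\]
Given the history up to a finite $\tau_m$, Lemma~\ref{lem:lock} bounds the
probability that $\alpha_m-\tau_m>uN$ by $(1-p_{\min}^N)^u$, for each integer
$u\ge0$. At time $\alpha_m$ we have $\Pi=\Pi_r$ by maximality. A maximal pattern
cannot grow, so $\Pi$ changes only when one of its factions stops being low or
stops being high. By (F5) this takes more than $r$ steps. Thus, given the history
up to $\alpha_m$, Lemma~\ref{lem:persist} and the strong Markov property bound
the probability that $\tau_{m+1}-\alpha_m=t$ by $nC_1e^{-c_1t}\one_{\{t>r\}}$.

Both bounds are uniform in the history. So, for a small fixed $\lambda>0$, the
corresponding conditional expectations of $e^{\lambda(\alpha_m-\tau_m)}$ and
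$e^{\lambda(\tau_{m+1}-\alpha_m)}\one_{\{\tau_{m+1}<\infty\}}$ are at most $9/8$
and $2/3$. Therefore
\[
\E\big[e^{\lambda\alpha_m}\one_{\{\tau_m<\infty\}}\big]\le\tfrac98(\tfrac34)^m .
\]
In particular, almost surely only finitely many $\tau_m$ are finite. Let $T$ be
the last finite $\alpha_m$, and let $(L,U)=\Pi(x(T))$. Summing over $m$ gives
$\E[e^{\lambda T}]\le9/2$, and (i) follows.

For (ii), let $M(t)$ be the largest term in the two sums, or $0$ if both are
empty. After time $T$, it never increases, and each good block multiplies it by
at most $\rho$. So $M(t)\le\one_{\{T>t/2\}}+\rho^B$, where $B$ counts the good
blocks inside $[t/2,t]$. Hence
\[
\E[M(t)]\le\prob[T>t/2]+(1-q+q\rho)^{t/(2\ell)-2}.
\]
This is the required bound after adjusting $C$ and $c$. It is summable in $t$, so
$M(t)\to0$ almost surely.

For (iii), first let $v$ belong to a coherent faction $F$ outside $L\cup U$. By
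maximality there is a negative edge $\{i,j\}$ with $i\in F$ and $j\in U$, and
$x_i(t)<x_j(t)$ for all $t\ge T$. Almost surely, every word occurs infinitely
often. After $m$ consecutive pushes of $F$ along $\{i,j\}$ that start later than
$T$, we have $\max_Fx\le\rho^m$. Thus $\liminf_tx_v(t)=0$. An enemy in $L$ gives
$\limsup_tx_v(t)=1$ in the same way.

Next, let the faction of $v$ contain a negative edge $\{i,j\}$, and start from
any admissible vector. A word of length at most $n^3+2$ makes $x_i\ne x_j$
(Step~1 of the appendix). Then select $\{i,j\}$. By (F2), some $u\in\{i,j\}$ now
has $|x_u-x_v|\ge\beta/2$. Take a positive path $v=v_0,\dots,v_m=u$, with
$1\le m<n$, and put $\eta=\beta^n/2$. Let $h\ge1$ be the least index with
$|x_{v_h}-x_v|\ge\eta^{n-h}$; the index $m$ has this property. Select
$\{v_h,v_{h-1}\},\dots,\{v_1,v_0\}$ in order. The new opinion of $v$ is a convex
combination of $x_{v_0},\dots,x_{v_h}$, with weight at least $\beta^h\ge2\eta$ on
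$x_{v_h}$. It differs from the old one by at least
\[
2\eta\cdot\eta^{n-h}-\eta^{n-h+1}\ge\eta^n=:\delta .
\]
So, in every window of $N_1=n^3+n+2$ steps, $x_v$ takes two values at least
$\delta$ apart with conditional probability at least $p_{\min}^{N_1}$. Almost
surely this happens in infinitely many disjoint windows, which proves (iii).

For (iv), let $(L,U)$ be maximal and choose $r$ with
$nC_1\sum_{t>r}e^{-c_1t}\le\epsilon$. The condition $(L,U)\subseteq\Pi_r(x)$
consists of strict inequalities. It holds at the vector equal to $0$ on $L$, $1$
on $U$ and $1/2$ elsewhere, and hence on a nonempty open subset of $(0,1)^n$.
From this set, by (F5) and Lemma~\ref{lem:persist}, we have $\Pi(x(t))=(L,U)$ for
all $t$ with probability at least $1-\epsilon$.
\end{proof}

In words, a faction stays undecided for one of two reasons: it has an internal
conflict, or it has enemies at both extremes. The list of possible outcomes
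depends on the signed graph alone.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $G$ has the $k$-sign arrangement property, $k\ge2$, and that
any two factions are joined by a negative edge. From every admissible $x(0)$,
almost surely one faction tends to $0$, one tends to $1$, and every other opinion
has lower limit $0$ and upper limit $1$.
\item The opinions converge almost surely from every admissible $x(0)$ if and
only if $G$ has the $2$-sign arrangement property.
\item The opinions converge with positive probability from some admissible $x(0)$
if and only if $G$ is structurally balanced.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the maximal patterns are the ordered pairs of distinct factions. This
also gives sufficiency in (ii). By Theorem~\ref{th:main}, up to a null event,
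$x(t)$ converges exactly when the selected pattern covers all agents. Together
with Theorem~\ref{th:main}(iv), this gives (iii).

For necessity in (ii), note that no pattern covers a frustrated faction. If all
factions are coherent, there are at least two. If there are at least three,
connectivity gives a faction $F$ with enemies in two distinct factions $F'$ and
$F''$. A maximal pattern containing $(F',F'')$ omits $F$, and
Theorem~\ref{th:main}(iv) applies to it.
\end{proof}

We turn to the transient. Suppose that $G$ has the $2$-sign arrangement property,
with factions $F_1$ and $F_2$, and that all self-weights equal $1-b$. Fix
$\epsilon\in(0,1/2)$. Let $T_\epsilon$ be the first time at which all opinions of
one faction are below $\epsilon$ and all those of the other are above
$1-\epsilon$. Put
\[
\mathcal T(b)=\operatorname*{ess\,sup}_{x(0)\in[0,1]^n}\E[T_\epsilon],
\]
where the essential supremum refers to Lebesgue measure.

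Write each negative edge as $\{i,j\}$ with $i\in F_1$ and $j\in F_2$, and let
$e_i$ be the $i$th unit vector. For a sign vector $s\in\{-1,1\}^{\mcE_-}$, define
\[
Q=\sum_{\mcE_+}p_{ij}(e_i-e_j)(e_i-e_j)^\top
+\sum_{\mcE_-}p_{ij}(e_ie_i^\top+e_je_j^\top),\qquad
h_s=\sum_{\mcE_-}p_{ij}s_{ij}(e_i-e_j).
\]
Each faction is connected and meets a negative edge, so $Q$ is positive definite.
Set
\[
z^s=Q^{-1}h_s,\qquad
\mu=\max_{s\text{ nonconstant}}\ \min_{\{i,j\}\in\mcE_-}s_{ij}(z_i^s-z_j^s),
\]
with $\mu=-\infty$ if there is only one negative edge. In the coordinates
$y=2x-1$, the vector $z^s$ is the equilibrium of the mean dynamics when the
comparisons between enemies are frozen at $s$. Thus $\mu>0$ says that some
unpolarized set of comparisons reproduces itself.

\begin{theorem}[Fast and slow polarization]\label{th:time}
Fix a network with the $2$-sign arrangement property, its selection
probabilities, and $\epsilon\in(0,1/2)$. Let all self-weights equal $1-b$. There
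are $C,c>0$ such that, for all sufficiently small $b>0$,
\begin{enumerate}[label=(\roman*)]
\item if $\mu>0$, then $e^{c/b}\le\mathcal T(b)\le e^{C/b}$;
\item if $\mu<0$, then $c/b\le\mathcal T(b)\le C/b$;
\item if $\mu=0$, then $c/b\le\mathcal T(b)\le Cb^{-7/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The constants $C,c>0$ may change from line to line, but never depend on $b$. Fix
a word and the targets, $0$ or $1$, used at its negative edges. For $i\in F_1$
and $j\in F_2$, the resulting difference $x_i-x_j$ is an affine function of
$x(0)$. Its coefficient on $x_i(0)$ is positive, because $x_j$ then depends only
on the initial opinions in $F_2$. After discarding countably many hyperplanes, we
may therefore assume that $x(0)\in(0,1)^n$ and that enemies are never tied.

Put $y=2x-1\in[-1,1]^n$ and $s(y)_{ij}=\operatorname{sgn}(y_i-y_j)$.
By~\eqref{eq:model}, the one-step increment $\Delta$ of $y$ satisfies, in the
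Euclidean norm,
\begin{equation}\label{eq:drift}
|\Delta|\le3b,\qquad \E[\Delta\mid y]=-b\,g(y),\qquad g(y):=Q\big(y-z^{s(y)}\big).
\end{equation}
The map $y\mapsto y-b(Qy-h_s)$ is an average of updates with frozen targets. It
sends $[-1,1]^n$ into itself, so its unique fixed point $z^s$ lies in this cube.
We write $\D f(y)=\E[f(y+\Delta)-f(y)\mid y]$.

\emph{Upper bound in (i).} Let $b\le1/4$ and $m=\lceil1/b\rceil$. Selecting an
edge $m$ times in a row amounts to one step of~\eqref{eq:model} with self-weight
$(1-b)^m$ if the edge is negative, and $(1+(1-2b)^m)/2$ if it is positive. Both
numbers lie in $[1/5,4/5]$. Apply Lemma~\ref{lem:lock} with $\beta=1/5$ and
$5^{-r}\le\epsilon$. The maximal patterns are $(F_1,F_2)$ and $(F_2,F_1)$. So
there is $N$, independent of $b$, such that
$\prob[T_\epsilon\le mN]\ge p_{\min}^{mN}$ from every admissible vector. Hence
$\E[T_\epsilon]\le mNp_{\min}^{-mN}\le e^{C/b}$.

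\emph{Lower bound in (i).} Let $s$ attain $\mu$, and put $Y=|y-z^s|^2$ and
$R=\mu^2/4$. If $Y<R$, then $s(y)=s$, which is nonconstant. So the first time
$\xi$ with $Y\ge R$ satisfies $\xi\le T_\epsilon$. One step changes $Y$ by at
most $Kb$, for a constant $K$. Let $\nu>0$ be the least eigenvalue of $Q$. For
$Y<R$, equation~\eqref{eq:drift} gives $\D Y\le-2\nu bY+9b^2$.

Put $\gamma=\min\{1/K,\nu R/(2K^2)\}$ and $\Phi=e^{\gamma Y/b}$. Since
$e^u\le1+u+u^2$ for $|u|\le1$,
\[
\D\Phi\le\gamma\Phi\,(-2\nu Y+9b+\gamma K^2)\qquad\text{for }Y<R.
\]
For small $b$, this is nonpositive when $R/2\le Y<R$. When $Y<R/2$, we have
directly $\D\Phi\le e^{1+\gamma R/(2b)}$. The initial vectors with $Y<R/2$ have
positive measure, and for them optional stopping yields
\[
e^{\gamma R/b}\le\E[\Phi(y(\xi))]\le e^{\gamma R/(2b)}\big(1+e\,\E[\xi]\big).
\]
Thus $\E[T_\epsilon]\ge e^{c/b}$ for small $b$.

\emph{Lower bounds in (ii) and (iii).} An opinion $x_i$ moves by at most $b$ per
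step. So $T_\epsilon\ge c/b$ when all opinions start near $1/2$.

\emph{Upper bound in (ii).} Consider the energy
\[
V(y)=\tfrac12y^\top Qy-\sum_{\mcE_-}p_{ij}|y_i-y_j|
=\min_s\big(\tfrac12y^\top Qy-h_s^\top y\big).
\]
The minimum is attained at $s(y)$. Bounding $V(y+\Delta)$ by the quadratic with
this same $s(y)$ and using~\eqref{eq:drift}, we get
\begin{equation}\label{eq:V}
\D V\le-b|g|^2+Cb^2 .
\end{equation}
From now on, $\mu\le0$ and $y$ is a state visited before $T_\epsilon$. Let
$s=s(y)$. If $s$ is constant, then $z^s$ equals $1$ on one faction and $-1$ on
the other, so $|y-z^s|\ge2\epsilon$. If $s_{ij}(z^s_i-z^s_j)<0$ for some negative
edge, then $|y-z^s|\ge|z_i^s-z_j^s|/2>0$. There are finitely many $s$, so
$|g(y)|\ge c$ in both cases. Call a value of $s(\cdot)$ \emph{critical} if it
falls under neither case.

If $\mu<0$, no value is critical. Then $\D V\le-cb$ before $T_\epsilon$, for
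small $b$. Since $V$ is bounded on the cube, optional stopping gives
$\E[T_\epsilon]\le C/b$.

\emph{Upper bound in (iii).} Since $\mu=0$, for each critical $s$ we can choose a
negative edge $\{i,j\}$ with $z^s_i=z^s_j$. Distinct critical $s$ have distinct
$z^s$, because $(h_{s(y)}-h_{s'})^\top y>0$ for $s'\ne s(y)$. So there is a
smooth compactly supported function $\phi$, independent of $b$, that equals
$s_{ij}(e_i-e_j)^\top Q^{-1}y$ in a neighborhood of each such $z^s$.

Let $d(y)=\min_{\mcE_-}|y_i-y_j|$. If $|g(y)|$ is below a suitable constant, then
$s=s(y)$ is critical and $y$ lies in the neighborhood of $z^s$. In that case
\[
\nabla\phi^\top g=s_{ij}(e_i-e_j)^\top(y-z^s)=|y_i-y_j|\ge d .
\]
For all other $y$, the bounded quantity $d-\nabla\phi^\top g$ is at most
$K'|g|^2$, for a constant $K'>0$. Taylor's formula gives
\begin{equation}\label{eq:phi}
\D\phi\le-bd+K'b|g|^2+Cb^2 .
\end{equation}

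Next put $\eta=b^{3/4}$ and $\psi(y)=\sum_{\mcE_-}\sqrt{(y_i-y_j)^2+\eta^2}$.
Each term is convex, with gradient bounded independently of $b$. So the remainder
$\psi(y+\Delta)-\psi(y)-\nabla\psi^\top\Delta$ is always nonnegative. Suppose
that $d\le\eta$ and that an edge attaining $d$ is selected. Its difference
$y_i-y_j$ then moves by $b(2-d)\in[b,2b]$ and stays in $[-3\eta,3\eta]$. On this
interval the second derivative of $u\mapsto\sqrt{u^2+\eta^2}$ is at least
$c/\eta$, so the remainder is at least $cb^2/\eta$. Hence
\begin{equation}\label{eq:psi}
\D\psi\ge-Cb|g|+cb^{5/4}\one_{\{d\le\eta\}} .
\end{equation}
The function $W=(K'+1)V+\phi-\sqrt b\,\psi$ is bounded on the cube, uniformly in
$b$. By \eqref{eq:V}--\eqref{eq:psi},
\[
\D W\le\big(-b|g|^2+Cb^{3/2}|g|\big)
-\big(bd+cb^{7/4}\one_{\{d\le\eta\}}\big)+Cb^2 .
\]
The first bracket is at most $Cb^2$, and the second is at least $cb^{7/4}$. So
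$\D W\le-cb^{7/4}$ before $T_\epsilon$, for small $b$. Optional stopping
completes the proof.
\end{proof}

\subsection{Examples}

The path $1-2-3$ with two negative edges is structurally balanced. Its maximal
patterns are $(\{1,3\},\{2\})$, $(\{1\},\{3\})$ and their mirror images. Under
the second pattern the middle agent fluctuates forever, so a balanced network can
fail to converge.

Consider a complete balanced network with two factions of at least three agents,
started from admissible opinions. If one positive edge becomes negative, its
faction is frustrated and all its members fluctuate, while the other faction
still converges to an extreme. If instead one negative edge becomes positive, the
whole network is one frustrated faction and no opinion converges.

Finally, take a complete two-faction network with uniform edge selection. Let
$|F_1|=5$ and $|F_2|=7$, as in~\cite[Figure~1]{CCB}, and let $s$ place three
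members of $F_2$ above $F_1$ and four below it. Substitution in $Qz=h_s$ shows
that $z^s$ equals $1/7$ on $F_1$, $1/3$ on the three, and $-1/2$ on the four.
Hence $\mu\ge4/21$, and $\mathcal T(b)$ is exponential in $1/b$. For faction
sizes $2$ and $2$, the equilibrium $(0,0,1/2,-1/2)$ again gives $\mu>0$. For
sizes $1$ and $3$, the only nonconstant sign vector up to symmetry is
$s=(-1,1,1)$, with $z^s=(1/3,0,-1/2,-1/2)$. Here $\mu=-1/3$, and $\mathcal T(b)$
has order $1/b$.

\section{Conclusion}

On a connected network with at least three agents and a negative edge, and from
admissible opinions, the affine boomerang model polarizes a maximal pattern of
factions and leaves everyone else fluctuating. For two factions with a common
self-weight near one, the sign of $\mu$ separates exponential from polynomial
worst-case transients. We have not determined the probability of each pattern
from a given initial vector, or whether the fluctuating opinions converge in
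distribution. The optimal dependence of the constants on $n$, the exact order of
$\mathcal T(b)$ when $\mu=0$, and directed networks also remain open.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Here \emph{bounded} means bounded in terms of $n$ and $\beta$ only. By (F1), all
vectors that occur are admissible.

\emph{Step 1: for a negative edge $\{i,j\}$, a word of length at most $n^3+2$
makes $x_i\ne x_j$.} We stop as soon as the two opinions differ. If $x_i=x_j=1$,
one end lies in a faction with an opinion below $1$, and a sweep of that faction
brings this end below $1$. So assume $x_i=x_j<1$. Since $G$ is connected and
$n\ge3$, one end, say $i$, has a neighbor $v\ne j$. If $\{i,v\}$ is positive and
$x_v\ne x_i$, selecting it changes $x_i$ but not $x_j$. Otherwise, first select
$\{i,j\}$, which strictly increases $x_i$ and leaves it in $(0,1)$. Now selecting
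$\{i,v\}$ changes $x_i$ but not $x_j$, whatever the sign of that edge.

\emph{Step 2: for a coherent faction $F$ and a negative edge $\{i,j\}$ with
$i\in F$, a word of bounded length makes $x_j>\max_Fx$ or $x_j<\min_Fx$.} Apply
Step~1, and suppose $x_i<x_j$; the other case is symmetric. Select $\{i,j\}$ $m$
times, where $m$ is least with $(1-\beta)^m<\kappa\beta$. Then
$1-x_j<\kappa\beta$ and $1-x_i\ge\beta$. After a sweep of $F$, every $v\in F$ has
$1-x_v\ge\kappa\beta>1-x_j$.

\emph{Step 3: there is a bounded $N_0$ such that, if a nonmaximal pattern $(L,U)$
is contained in $\Pi_{N_0}(x)$, then a word of length at most $N_0$ makes some
coherent faction outside $L\cup U$ low or high.} The word constructed below has a
length bound that does not involve $N_0$, and we take $N_0$ to be that bound. By
(F5), the factions in $L$ stay low and those in $U$ stay high throughout.

For each negative edge in turn, apply Step~1 and then select the edge. Afterwards
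sweep every faction. By (F1)--(F3), there is $\gamma=\gamma(n,\beta)>0$ such that
every negative edge now has an end whose whole faction is at least $\gamma$, and
an end whose whole faction is at most $1-\gamma$. A faction lying entirely below
$\gamma$ is therefore coherent and low. It is not in $U$, and if it is not in $L$
we are done. So we may assume that every faction outside $L$ has an opinion at
least $\gamma$. Likewise, we may assume that every faction outside $U$ has an
opinion at most $1-\gamma$. Sweep every faction again.

Since $(L,U)$ is not maximal, some coherent faction $F$ outside $L\cup U$ does
not have enemies in both $L$ and $U$. Choose a negative edge $\{i,j\}$ with
$i\in F$, and with $j\in L\cup U$ if possible. Apply Step~2 to it. By (F3) and
(F1), there is $\gamma'=\gamma'(n,\beta)>0$ such that now
\[
x_v\ge\gamma'\ \text{ for all }v\notin L,\qquad
x_v\le1-\gamma'\ \text{ for all }v\notin U.
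\]
Suppose $x_j>\max_Fx$; the other case is symmetric. Then $j\notin L$, because the
factions in $L$ are low. So either $j\in U$, or $F$ has no enemy in $L\cup U$. In
both cases $F$ has no enemy in $L$, and hence $\min_{\partial F}x\ge\gamma'$.
Push $F$ along $\{i,j\}$ $m$ times, where $m$ is least with $\rho^m<\gamma'$. By
(F4), the inequality $x_j>\max_Fx$ persists and no enemy's opinion decreases. At
the end $\max_Fx<\gamma'$, so $F$ is low.

\emph{Step 4: a low faction $F$ can be made $r$-low by a word of length at most
$D(r)$, where $D(r)$ depends only on $n$, $\beta$ and $r$.} Select once each
negative edge incident to $F$. The faction stays low, and all its enemies end
with opinions at least $\beta$. Then push $F$ $m$ times, where $m$ is least with
$\rho^m<\beta^{r+1}$. By (F4), it is now $r$-low. A high faction is made $r$-high
in the same way.

\emph{Step 5: induction on the number of factions.} Put $r_n=r$ and
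$r_m=r_{m+1}+N_0+D(r_{m+1})$ for $m=n-1,\dots,0$. Suppose that $\Pi_{r_m}(x)$
contains a pattern made of $m$ factions, as it does initially with $m=0$. If this
pattern is maximal, it equals $\Pi_r(x)$ and we stop. Otherwise $m<n$, and Steps~3
and~4 make a further faction $r_{m+1}$-low or $r_{m+1}$-high within $r_m-r_{m+1}$
steps. By (F5), the previous $m$ factions are then still $r_{m+1}$-low or
$r_{m+1}$-high. So $\Pi_{r_{m+1}}$ contains a pattern made of $m+1$ factions. The
procedure stops after at most $n$ rounds, having used at most $N:=r_0$ steps.
\end{proof}

\end{document}
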